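# Assumption-Free Inference in Causal Partial Identification: Optimal Rates under Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariate-assisted partial identification (PI) set for the mean squared treatment effect is determined by conditional optimal transport (COT). Primal methods for this problem are accurate when the densities are smooth, but their coverage depends on that smoothness. Dual methods keep their coverage without it, but may be conservative. We determine how accurate a confidence bound can be when it must cover under every distribution and at every sample size. For positive densities of Hölder smoothness $s\ge1$, with $d_Y$ outcomes and $d_Z$ covariates, the optimal excess length is $n^{-\rho_*+o(1)}$, where
$$\rho_*=\min\Big\{\frac12,\ \frac{8s}{4s+3d_Z},\ \frac{8(s+1)}{4s+3(d_Y+d_Z)}\Big\}.$$
One procedure attains this exponent for all $s\geq 1$, with no assumption on the transport potentials. When in addition $s>\max\{d_Z/4,\,(d_Y+d_Z)/4-4/3\}$, we obtain an asymptotically exact root-$n$ confidence bound. Below this threshold no assumption-free root-$n$ bound exists, even in some cases where root-$n$ estimation is possible.

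**Keywords:** Causal inference; partial identification; conditional optimal transport; distribution-free inference; higher-order correction; minimax rates.

## 1 Introduction

We study confidence bounds for the mean squared treatment effect $\mathbb E|Y(1)-Y(0)|^2$ in a randomized experiment. The two potential outcomes are never seen together, so this quantity is only partially identified. Given covariates, the lower end $V_{\rm c}$ of its PI set is a COT value [16, 19].

The purpose of partial identification is to avoid assumptions that the data cannot verify. Smoothness is such an assumption. It is reasonable to use it to gain accuracy, but a failure of smoothness should not invalidate the reported bound.

Existing approaches meet these two goals separately. Lin, Gao, Blanchet and Glynn [20] use a wavelet plug-in estimator, building on [22, 23]. They prove a central limit theorem when $2s>d_Y+d_Z$ and the densities and the Brenier potential lie in $C^{s+1}$. Their coverage guarantee requires these conditions. The dual bounds of Ji, Lei and Spector [16] remain valid for any fitted model, but their root-$n$ sharpness requires the fitted model to converge quickly. Other recent work treats high-dimensional outcomes [25], entropic regularization [8], and minimax estimation of transport distances [17]. These works leave open how much conservativeness is unavoidable if coverage is to hold without assumptions.

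We answer this question in every dimension. Our procedure starts from a dual bound and adds an estimate of its duality gap. For rough distributions this correction can overshoot, so we apply it only when a family of fourth-order statistics is small. The main step is to show that these statistics control the overshoot for arbitrary measures, including singular ones. Two features of COT make this step difficult. The value depends nonlocally on the outcome laws, and fine variation in the covariates interacts with fine variation in the outcomes.

Several ingredients have a long history. Donoho [9] showed that one-sided nonparametric inference can be possible where two-sided inference is not. Higher-order corrections and the threshold $d/4$ come from functional estimation [2, 3, 24]. Preliminary tests are used for adaptive confidence sets in [14], and moment matching is used for lower bounds in [5, 18]. Our contributions are the following.

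1. We construct a lower confidence bound for $V_{\rm c}$ with finite-sample coverage under every distribution. It has excess exponent $\rho_*$ for $s\ge1$, and it can be made adaptive to $s$.
2. We prove a matching lower bound for all procedures with this coverage. Whenever $s\ge1$ and $\rho_*<1/2$, estimation is possible at a strictly faster rate, so the loss is caused by the coverage requirement.
3. We prove asymptotic normality when $s\ge1$ and $s>\max\{d_Z/4,(d_Y+d_Z)/4-4/3\}$. For up to five outcomes the second condition is $s>d_Z/4$, compared with $s>(d_Y+d_Z)/2$ in [20].

**Organization.** Section 2 gives the setting. Section 3 presents the procedure and the results, and Section 4 discusses their limits. All proofs are in the appendices.

**Notation.** Let $\mathcal Y=[0,1]^{d_Y}$, $\mathcal Z=[0,1]^{d_Z}$ and $d=d_Y+d_Z$, with $d_Y\ge1$ and $d_Z\ge0$. Gradients act on the outcome variable only. The norms $\|\cdot\|_r$ use Lebesgue measure, $\langle f,\xi\rangle=\int\xi\,{\rm d}f$, and $|v|_H^2=v^\top Hv$. Constants $C,c$ depend only on the dimensions, the bases, and the parameters $s,\gamma$ below. **We write $A\lesssim B$ for $A\le n^{o(1)}B$**, where the factor is deterministic and has the same dependence.

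## 2 Preliminary

### 2.1 Potential Outcomes and Assumption-Free Confidence Bounds

As in [20], we observe two independent i.i.d. samples of size $n$. One is drawn from the law $P$ of $(Y(0),Z)$, and the other from the law $Q$ of $(Y(1),Z)$. Randomization gives $P_Z=Q_Z$. Let $\Pi_{\rm c}(P,Q)$ be the set of laws of $(Y(0),Y(1),Z)$ with these marginals. The PI set is $[V_{\rm c},\widetilde V_{\rm c}]$, where
$$V_{\rm c}=\min_{\pi\in\Pi_{\rm c}(P,Q)}\mathbb E_\pi|Y(0)-Y(1)|^2=\int W_2^2(P_Y^z,Q_Y^z)\,P_Z({\rm d}z)$$
and $\widetilde V_{\rm c}$ is the corresponding maximum. The second equality is [19, Proposition 2].

**Definition 2.1 (Assumption-free bound).** Fix $\alpha\in(0,1/2)$. A possibly randomized statistic $L_n$ is *assumption-free* if $\Pr(L_n\le V_{\rm c})\ge1-\alpha$ for every $n$ and all probability measures $P,Q$ on $\mathcal Y\times\mathcal Z$ with $P_Z=Q_Z$. Its *excess* is $V_{\rm c}-L_n$.

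### 2.2 Wavelets and Mixed Norms

A *level* is a pair of integers $\lambda=(i,\ell)$ with $0\le i\le\ell$. Levels are ordered coordinatewise. A $\lambda$-*cell* is the product of a dyadic cube of side $h_\lambda=2^{-i}$ in $\mathcal Y$ and one of side $2^{-\ell}$ in $\mathcal Z$. We assign boundaries so that the $K_\lambda=2^{id_Y+\ell d_Z}$ cells form a partition. With $E_\mu$ denoting averaging over $\mu$-cells, define the norm
$$N_\mu(F)=\big\|(E_\mu F^2)^{1/2}\big\|_4 .$$
Thus $N_{(0,0)}$ is the $L^2$ norm, and $N_\lambda$ is the $L^4$ norm on functions constant on $\lambda$-cells.

We use two orthonormal systems on a cube: $C^1$ boundary-corrected wavelets [6], and Alpert's piecewise polynomial multiwavelets [1]. In each system, generation $0$ consists of the scaling functions. Functions of generation $i\ge1$ have support of diameter $O(2^{-i})$ and are orthogonal to polynomials of degree less than $\lceil s\rceil$.

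Let $\Psi_\lambda$ consist of the products $\xi_1(y)\xi_2(z)$, where $\xi_1$ is a boundary-corrected function of generation $i$. If $\ell>i$, then $\xi_2$ is an Alpert function of generation $\ell$. If $\ell=i$, then $\xi_2$ ranges over the Alpert scaling functions on cubes of side $2^{-i}$. The union of the $\Psi_\lambda$ is an orthonormal basis. Define $\Psi'_\lambda$ in the same way with $\xi_1$ an Alpert function, and put $\mathcal D_\lambda=\Psi_\lambda\cup\Psi'_\lambda$. When $d_Z=0$, these sets are empty for $\ell>i$.

Assign each $\xi\in\mathcal D_\lambda$ to a $\lambda$-cell $c(\xi)$ on which it is not identically zero. For a signed measure $f$, define the step function
$$\bar f_\lambda(c)=\Big(K_\lambda\sum_{\xi\in\mathcal D_\lambda:\,c(\xi)=c}\langle f,\xi\rangle^2\Big)^{1/2}.$$
The cell density of $P$ is the step function $m^P_\lambda(c)=K_\lambda P(c)$.

### 2.3 Assumption

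The following assumption is used for accuracy only. It is never used for coverage.

**Assumption 2.1 (Bounded smooth densities).** The pair $(P,Q)$ belongs to $\mathcal M=\mathcal M(s,\gamma)$, where $\gamma>1$. This means that $P_Z=Q_Z$, and that the densities satisfy $\gamma^{-1}\le p,q\le\gamma$ and $\|p\|_{C^s},\|q\|_{C^s}\le\gamma$.

For integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. In particular, $s=1$ means Lipschitz densities. Put
$$\rho_*=\min\Big\{\frac12,\frac{8s}{4s+3d_Z},\frac{8(s+1)}{4s+3d}\Big\},\qquad s_*=\max\Big\{\frac{d_Z}4,\frac d4-\frac43\Big\}.$$
Then $\rho_*<1/2$ exactly when $s<s_*$. Except in Theorem 3.2, we take $s\ge1$.

## 3 Main Result

### 3.1 Corrected Dual Estimator

Consider a pilot pair $(\hat p,\hat q)\in\mathcal M$. Let $\hat\varphi(\cdot,z)$ be its conditional Brenier potential, and put
$$\hat T=\nabla\hat\varphi,\qquad H=\nabla^2\hat\varphi,\qquad \Theta(x,z)=(\hat T(x,z),z).$$
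These are well defined by Lemma A.1. The Kantorovich potentials are $\hat\phi=|y|^2-2\hat\varphi$ and $\hat\psi=|y|^2-2\hat\varphi^*$. We fix the additive function of $z$ by requiring $\int\hat\phi\,\hat p\,{\rm d}y=\int\hat\psi\,\hat q\,{\rm d}y$.

Let $Q'$ be the image of $Q$ under $\Theta^{-1}$. Suppressing $z$, put
$$D(x,x')=\hat\varphi(x)-\hat\varphi(x')+\hat T(x')\cdot(x'-x)\ge0.$$
Since $|x-\hat T(x')|^2=\hat\phi(x)+\hat\psi(\hat T(x'))+2D(x,x')$, we have
$$V_{\rm c}=V_1+2\Gamma,\qquad V_1=\int\hat\phi\,{\rm d}P+\int\hat\psi\,{\rm d}Q,\qquad \Gamma=\min_{\pi\in\Pi_{\rm c}(P,Q')}\int D\,{\rm d}\pi. \tag{1}$$
Here $V_1$ is a dual bound in the sense of [16]. We approximate $\Gamma$ by
$$\mathcal J(u)=\int u\,{\rm d}(Q'-P)-\frac14\int|\nabla u|^2_{H^{-1}}\,{\rm d}(P+Q')$$
for a suitable function $u$.

To define $u$, put $A=\hat pH^{-1}$. For each $z$, let $G\sigma$ be the mean-zero solution of the Neumann problem
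$$\int_{\mathcal Y} A\nabla (G\sigma)\cdot\nabla v=\int_{\mathcal Y}\sigma v\qquad\text{for all mean-zero }v\in W^{1,2}(\mathcal Y).$$
For signed measures $f,g$ and the set of levels $\Lambda$ defined below, let
$$U(f,g)=\sum_{\lambda\in\Lambda}\sum_{\xi\in\Psi_\lambda}\Big(\langle g,\xi\rangle\,G[(\xi\circ\Theta)\det H]-\langle f,\xi\rangle\,G\xi\Big).$$
Throughout, $f=P-\hat p$, $g=Q-\hat q$ and $u=U(f,g)$.

**Tuning.** Let $\beta=4/3$ if $d_Y\ge4$, and $\beta=0$ otherwise. Put
$$b=\max\Big\{\frac{d_Z}{2s},\frac{d-\beta}{2s+2}\Big\},\qquad \bar b=\max\Big\{b,\frac{2b+2}3\Big\},\qquad \rho=\min\Big\{\frac4{3\bar b+2},\frac3{\bar b+4}\Big\}.$$
Then $\rho=\rho_*$ if $s\le s_*$, and $\rho>1/2$ if $s>s_*$. To check this for $d_Y\le3$, note that $d/(2s+2)$ lies between $d_Z/(2s)$ and $d_Y/2<2$. With $\delta=n^{-\rho}$ and $\kappa=\delta^{-\bar b}$, the definition of $\rho$ gives
$$\kappa^{\iota}\le n^{\iota+1}\delta^2\qquad\text{for }1/2\le\iota\le3. \tag{2}$$
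Define the sets of levels
$$\Lambda=\{(i,\ell):2^{-i-s\ell}\ge\sqrt\delta\},\qquad \Lambda^+=\{(i,\ell):(i,i)\in\Lambda,\ (0,\ell)\in\Lambda\}\supseteq\Lambda .$$
Put $a_\lambda=\min\{h_\lambda2^{-s\ell},\delta^{1/3}h_\lambda^{1/9}\}$ on $\Lambda$, and $a_\lambda=\sqrt\delta$ on $\Lambda^+\setminus\Lambda$.

Call $(\lambda,\mu)$ a *tested pair* if $\mu\le\lambda\in\Lambda$, or if $\lambda\in\Lambda^+$ and $\mu=(0,0)$. Finally, let $\tau_{\lambda\mu}=K_\lambda K_\mu^{1/2}/n^2$ and $\omega=\exp\sqrt{\log n}$.

**Definition 3.1 (Corrected dual estimator).** Let $\tilde n=\lfloor n/\log n\rfloor$. Split each arm into a pilot block of size $\tilde n$, four blocks of size $2\tilde n$, and a main block of size $n_1=n-9\tilde n$.

(i) *Pilot.* Choose $(\hat p,\hat q)$ measurably in the compact set $\mathcal M$ to minimize the largest deviation of its coefficients from the empirical coefficients of the pilot blocks. The maximum is over both arms and all $\xi\in\mathcal D_\lambda$ with $K_\lambda\le n$.

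(ii) *Subsamples.* From each of the four blocks, take an independent Poisson$(\tilde n)$ number of observations. Give each one mass $1/\tilde n$. This defines measures $P^j,Q^j$ for $j=1,\dots,4$.

(iii) *Test.* For each tested pair compute
$$K_\mu\sum_{\mu\text{-cells }I}\Big(\sum_{c(\xi)\subseteq I}\langle f^1,\xi\rangle\langle f^2,\xi\rangle\Big)\Big(\sum_{c(\xi)\subseteq I}\langle f^3,\xi\rangle\langle f^4,\xi\rangle\Big) \tag{3}$$
in two versions.

- The *coefficient version* has $\xi\in\mathcal D_\lambda$ and $f^j=P^j-\hat p$. Its threshold is $\omega\{(a_\lambda/h_\lambda)^4+\tau_{\lambda\mu}\}$.
- The *mass version* has $\xi=K_\lambda^{1/2}\mathbf 1_c$ for $\lambda$-cells $c$, and $f^j=P^j$. Its threshold is $\omega$.

Do the same for $Q$. Accept if no statistic exceeds its threshold.

(iv) *Correction.* With $\hat u^j=U(P^j-\hat p,Q^j-\hat q)$, let
$$\widehat{\mathcal J}=\int\hat u^1\,{\rm d}\big((Q^3)'-P^3\big)-\frac14\int\nabla\hat u^1\cdot H^{-1}\nabla\hat u^2\,{\rm d}\big(P^3+(Q^3)'\big).$$

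(v) *Estimator.* On the main blocks, let $\widehat V_1$ be the sum of the sample means of $\hat\phi$ and $\hat\psi$, and let $\hat\sigma^2$ be the sum of their sample variances. Set
$$\widehat V_{\rm c}=\widehat V_1+2\widehat{\mathcal J}\,\mathbf 1\{\text{accept}\}.$$

If a Poisson count exceeds $2\tilde n$, we reject. This event has exponentially small probability, so the analysis treats the subsamples as exact Poisson processes.

### 3.2 Coverage and Convergence Rate

The next three propositions hold for large $n$, conditionally on the pilot, and make no smoothness assumption on $(P,Q)$. The two versions of (3) have means $N_\mu(\bar f_\lambda)^4$ and $N_\mu(m_\lambda^P)^4$. Call $(P,Q)$ *regular* for the pilot if the mean of every test statistic is at most four times its threshold.

**Proposition 3.1 (Test).** If $(P,Q)$ is not regular, the test accepts with probability at most $C/\log^2n$.

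Let $\pi$ attain the minimum in (1), and put $X=\int|x'-x|^3\,{\rm d}\pi$.

**Proposition 3.2 (One-sided stability).** If $(P,Q)$ is regular, then
$$\mathcal J(u)+cX\le\Gamma+n^{o(1)}\delta .$$

**Proposition 3.3 (Variance).** We have $\mathbb E\widehat{\mathcal J}=\mathcal J(u)$. If $(P,Q)$ is regular, then
$${\rm Var}(\widehat{\mathcal J})\lesssim\delta^{4/3}(X+\delta)^{2/3}.$$

The variance may be large when $X$ is large, but the term $cX$ in Proposition 3.2 then absorbs it. Under smoothness, the correction is also accurate.

**Proposition 3.4 (Accuracy).** Under Assumption 2.1, the following hold with probability $1-O(\log^{-2}n)$: the pair is regular, the test accepts, and
$$|\Gamma-\mathcal J(u)|+X\lesssim\delta.$$

We can now state the main result. Let $z_{1-\alpha}$ be the standard normal quantile.

**Theorem 3.1 (Assumption-free confidence bound).** Let $s\ge1$ and $\epsilon>0$. There is $n_0=n_0(s,\gamma,d_Y,d_Z,\alpha,\epsilon)$ such that the bound
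$$L_n=\widehat V_{\rm c}-\frac{z_{1-\alpha}\hat\sigma}{\sqrt{n_1}}-\frac1{\sqrt n\log n}-n^{\epsilon}\delta\quad(n\ge n_0),\qquad L_n=0\quad(n<n_0),$$
is assumption-free. Moreover,
$$\inf_{(P,Q)\in\mathcal M}\Pr\big(V_{\rm c}-L_n\le n^{-\rho_*+2\epsilon}\big)\to1 .$$

Table 1 compares this guarantee with earlier ones.

**Table 1.** Guarantees for the quadratic COT value.

| Reference | Error or excess | Condition for root-$n$ inference | Coverage |
|---|---|---|---|
| [19] | $n^{-1/(d_Z+2\vee d_Y)}$, up to logarithms | Not given | Not addressed |
| [20] | $n^{-2s/(2s+d)}\vee n^{-1/2}$ | $s>d/2$ and $p,q,\varphi\in C^{s+1}$ | Asymptotic, under that condition |
| [16] | Depends on the fitted model | Fitted model converges at semiparametric rates | Asymptotic, for any fitted model |
| **This work** | $n^{-\rho_*+o(1)}$, optimal exponent | $s\ge1$ and $s>s_*$ | Every $n$ and every $(P,Q)$ |

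### 3.3 Optimality and the Price of Coverage

**Theorem 3.2 (Lower bound).** Let $s>0$ and $\epsilon>0$. There is $c_\epsilon>0$ such that, for all large $n$, every assumption-free $L_n$ satisfies
$$\sup_{(P,Q)\in\mathcal M}\Pr\big(V_{\rm c}-L_n\ge c_\epsilon n^{-\rho_*}\big)\ge1-\alpha-\epsilon .$$
This remains true if coverage is required only for $C^\infty$ densities with values in $[1/2,3/2]$ and uniform covariates.

The proof compares small perturbations on all of $K$ boxes with large perturbations on a few. The two priors have the same first three moments, but the second has a smaller transport cost. They are distinguished only through fourth moments, which explains the factors $3$ and $8$ in $\rho_*$.

A procedure that may rely on smoothness does strictly better.

**Proposition 3.5 (Estimation is easier).** Under Assumption 2.1 there is an estimator of $V_{\rm c}$ whose error is $O_p(n^{-\rho'+o(1)})$ uniformly over $\mathcal M$, where
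$$\rho'=\min\Big\{\frac12,\frac{3s}{2s+d_Z},\frac{3(s+1)}{2s+d}\Big\}.$$
Its error is $O_p(n^{-1/2})$ if $s>\max\{d_Z/4,d/4-3/2\}$. Whenever $s<s_*$, we have $\rho'>\rho_*$.

We do not claim that $\rho'$ is optimal for estimation. It suffices to separate the two problems. For example, let $d_Y=8$, $d_Z=2$ and $1<s<7/6$. Then $V_{\rm c}$ is estimable at the root-$n$ rate, while every assumption-free bound is polynomially slower.

### 3.4 Root-$n$ Inference and Adaptation

Let $\phi,\psi$ be the Kantorovich potentials of $(P,Q)$, normalized as in Section 3.1.

**Theorem 3.3 (Asymptotic normality).** Under Assumption 2.1 with $s\ge1$ and $s>s_*$,
$$\sqrt n(\widehat V_{\rm c}-V_{\rm c})\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma^2={\rm Var}_P(\phi)+{\rm Var}_Q(\psi),$$
and $\hat\sigma\to\sigma$ in probability. If $\epsilon<\rho-1/2$, then
$$L_n=\widehat V_{\rm c}-z_{1-\alpha}\sigma/\sqrt n+o_p(n^{-1/2}).$$
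In that case the coverage of $L_n$ tends to exactly $1-\alpha$ whenever $\sigma>0$.

Coverage does not depend on the tuning parameters being correct. We can therefore combine bounds tuned to different smoothness levels.

**Corollary 3.1 (Adaptive inference for the PI set).** There is an interval $[\underline L_n,\overline L_n]$, depending on neither $s$ nor $\gamma$, that contains $[V_{\rm c},\widetilde V_{\rm c}]$ with probability at least $1-\alpha$ for every $n$ and every pair with $P_Z=Q_Z$. For all $s\ge1$, $\gamma>1$ and $\epsilon>0$,
$$(V_{\rm c}-\underline L_n)_++(\overline L_n-\widetilde V_{\rm c})_+=O_p(n^{-\rho_*+\epsilon})$$
uniformly over $\mathcal M(s,\gamma)$. The right side improves to $O_p(n^{-1/2})$ when $s>s_*$.

This contrasts with two-sided nonparametric intervals for a point-identified parameter, which often cannot adapt [21].

**Remark 3.1 ($d_Z=0$).** Without covariates, the results concern $W_2^2(P,Q)$. For $s\ge1$, the optimal exponent of an assumption-free lower confidence bound is $\min\{1/2,\,8(s+1)/(4s+3d_Y)\}$.

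## 4 Discussion and Conclusion

We have determined the optimal excess exponent of assumption-free confidence bounds for quadratic COT, in all dimensions and for all $s\ge1$. Above $s_*$, the usual normal confidence bound can be made valid under every distribution at no first-order cost. Below $s_*$, the cost is polynomial.

The upper and lower bounds may differ by a subpolynomial factor, so exact root-$n$ accuracy at $s=s_*$ remains undecided. For $s<1$ we have only the lower bound. The procedure is designed to establish the exponent: we have not optimized $n_0$ or the computation. Observational studies with an unknown propensity score are not covered.

## A Optimal Transport on the Cube

In this appendix $z$ is fixed, and $\epsilon>0$ is arbitrarily small. Let $\mathcal L$ be the set of pairs of functions on $\mathcal Y$ with equal integrals, values in $[\gamma^{-1},\gamma]$, and Lipschitz constants at most $C$. The $z$-sections of pairs in $\mathcal M$ belong to $\mathcal L$.

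**Lemma A.1 (Regularity).** The Brenier potential of a pair in $\mathcal L$ extends to $\mathbb R^{d_Y}$ so that $\varphi-|x|^2/2$ is even and $2$-periodic in each coordinate. Moreover,
$$\|\nabla^2\varphi\|_{C^{1-\epsilon}}\le C_\epsilon,\qquad cI\preceq\nabla^2\varphi\preceq CI.$$

*Proof.* We use the following known result [4, 7]; see also [22]. Suppose $p,q$ are periodic, have equal mass, and are bounded below and bounded in $C^{1-\epsilon}$. Then $q(\nabla\varphi)\det\nabla^2\varphi=p$ has a convex solution with $\varphi-|x|^2/2$ periodic. It is unique up to a constant, and $\|\nabla^2\varphi\|_{C^{1-\epsilon}}$ is controlled by the given bounds.

Following the reflection idea in [15], apply this to the even $2$-periodic extensions, which are Lipschitz. By uniqueness, $\nabla\varphi$ commutes with the reflections. Hence $\partial_j\varphi=x_j$ when $x_j\in\{0,1\}$, and monotonicity shows that $\nabla\varphi$ maps $\mathcal Y$ onto itself. It is therefore the Brenier map. The equation gives the lower bound on the Hessian. ∎

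The matrix $A$ thus extends to a uniformly elliptic $C^{1-\epsilon}$ matrix on the torus $(\mathbb R/2\mathbb Z)^{d_Y}$, and the Neumann problem becomes a periodic problem. Also $A=\hat q(\hat T)\,{\rm cof}\,H$. The cofactor matrix is divergence free, so $\|{\rm div}A\|_\infty\le C$. We use the standard Schauder, $W^{1,r}$ and $W^{2,r}$ estimates for such operators [10, Chapters 5 and 7; 11, Chapters 6, 8 and 9].

Let $\|\sigma\|_*=\sup\{\int_{\mathcal Y}\sigma v:\|v\|_{W^{1,1}}\le1\}$.

**Lemma A.2 (Linearization).** Let $(p,q),(\hat p,\hat q)\in\mathcal L$ satisfy $\|p-\hat p\|_*+\|q-\hat q\|_*\le\eta$. Put
$$e=\varphi-\hat\varphi,\qquad t(x)=\hat T^{-1}(\nabla\varphi(x))-x,\qquad q'=q(\hat T)\det H.$$
Then, uniformly on $\mathcal Y$,
$$|\nabla e|+|t|\le C_\epsilon\eta^{1-\epsilon},\qquad |t-H^{-1}\nabla e|\le C_\epsilon\eta^{2-\epsilon},$$
$$|\nabla^2e|+|p-\hat p|+|q'-\hat p|\le C_\epsilon\eta^{1/2-\epsilon}.$$
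For every $v\in W^{1,1}(\mathcal Y)$,
$$\Big|\int v(q'-p)-\int A\nabla e\cdot\nabla v\Big|\le C_\epsilon\eta^{3/2-\epsilon}\|\nabla v\|_1. \tag{A.1}$$

*Proof.* Testing against a bump of width $\sqrt\eta$ gives $|p-\hat p|+|q-\hat q|\le C\sqrt\eta$. Since $q'-\hat p=(q-\hat q)(\hat T)\det H$, we also have $|q'-\hat p|\le C\sqrt\eta$ and $\|q'-p\|_*\le C\eta$.

Put $\varrho=\|\nabla e\|_\infty$. By compactness and uniqueness of Brenier maps, $\varrho\to0$ uniformly as $\eta\to0$. We may therefore assume that both are small. Interpolation and Lemma A.1 give $|\nabla^2e|\le C_\epsilon\varrho^{1/2-\epsilon}$. The identity $\hat T(x+t)-\hat T(x)=\nabla e(x)$ and its derivative give
$$|t|\le C\varrho,\qquad |t-H^{-1}\nabla e|\le C_\epsilon\varrho^{2-\epsilon},\qquad |\nabla t|\le C_\epsilon\varrho^{1/2-\epsilon}.$$

The field $t$ commutes with the reflections. Hence ${\rm id}+\theta t$ is a diffeomorphism of $\mathcal Y$ for $0\le\theta\le1$. At $\theta=1$ it sends $p$ to $q'$. Therefore
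$$\int v(q'-p)=\int_0^1\!\!\int\nabla v\cdot J_\theta\,{\rm d}x\,{\rm d}\theta,\qquad J_\theta=\frac{tp}{\det(I+\theta\nabla t)}\circ({\rm id}+\theta t)^{-1}.$$
The preceding bounds give $|J_\theta-A\nabla e|\le C_\epsilon(\varrho^{3/2-\epsilon}+\varrho\sqrt\eta)$.

The $W^{1,r}$ estimate now yields $\|\nabla e\|_r\le C_{r,\epsilon}(\eta+\varrho^{3/2-\epsilon})$ for every finite $r\geq 2$. Since $\nabla e$ is Lipschitz, $\varrho^{1+d_Y/r}\le C\|\nabla e\|_r$. For large $r$ we can absorb $\varrho^{3/2-\epsilon}$ into the left side. This gives $\varrho\le C_\epsilon\eta^{1-\epsilon}$, and all the claims follow after adjusting $\epsilon$. ∎

For $x,x'\in\mathcal Y$ and $t=x'-x$, define the trapezoid error
$$\mathcal E_w(x,x')=w(x')-w(x)-\tfrac12\big(\nabla w(x)+\nabla w(x')\big)\cdot t .$$
The next lemma is a variant of classical Green function bounds [12].

**Lemma A.3 (Localization).** Let $0<h\le1$. Suppose $\sigma$ has mean zero, satisfies $|\sigma|\le1$, has Lipschitz constant at most $1/h$, and is supported within distance $Ch$ of $x_0\in\mathcal Y$. Put $w=G\sigma$ and $k(x)=(1+|x-x_0|/h)^{-d_Y}$. Then
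$$|w|+|\nabla w|\le Ch\log^2(2/h)\,k,$$
$$|w(x')-w(x)|\le Ch\log(2/h)\,|t|\,\big(k(x)+k(x')\big).$$
If $|t|\le h$, then
$$|\mathcal E_w(x,x')|\le C_\epsilon k(x)\big(|t|^{3-\epsilon}/h+h|t|^{2-\epsilon}\big).$$

*Proof.* Work on the torus. The energy estimate and the local Poincaré inequality give $\|\nabla w\|_2\le Ch^{1+d_Y/2}$. The interior gradient estimate at scale $h$ then gives $|\nabla w|\le Ch$.

Suppose $R=|x-x_0|$ exceeds a large multiple of $h$. Every reflection of $x_0$ is at distance at least $R$ from $x$. Take a vector field $\Phi$ supported in $B(x,cR)$ with $\|\Phi\|_2=1$, and solve ${\rm div}(A\nabla w^*)={\rm div}\,\Phi$. The energy and interior estimates give $|\nabla w^*|\le CR^{-d_Y/2}$ near the support of $\sigma$. Each reflected copy of $\sigma$ has mean zero, so
$$\Big|\int\Phi\cdot\nabla w\Big|=\Big|\int\sigma w^*\Big|\le Ch^{d_Y+1}R^{-d_Y/2}.$$
This bounds $\|\nabla w\|_{L^2(B(x,cR))}$. A second interior estimate gives $|\nabla w(x)|\le Ch(h/R)^{d_Y}$. Thus $|\nabla w|\le Chk$ everywhere.

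The maximal function satisfies $Mk\le C\log(2/h)k$. The increment bound follows from the inequality
$$|w(x')-w(x)|\le C|t|\big(M|\nabla w|(x)+M|\nabla w|(x')\big)$$
of [13]. Integrating the increment bound in $x'$ bounds $|w|$, because $w$ has mean zero and $\int k\le C\log(2/h)\min k$.

Finally, put $W(v)=h^{-2}(w(x+hv)-w(x))$ for $|v|<4$. Then $|W|+|\nabla W|\le Ck(x)$, and
$$-A(x+hv):\nabla^2W=\sigma(x+hv)+h\,({\rm div}A)(x+hv)\cdot\nabla W .$$
The first term on the right has Lipschitz norm at most $Ck(x)$. The second is bounded by $Chk(x)$.

Let $W_2$ solve the equation with only the second term and zero boundary values. The $W^{2,r}$ estimate gives $\|W_2\|_{C^{2-\epsilon}}\le C_\epsilon hk(x)$. The Schauder estimate gives $\|W-W_2\|_{C^{3-\epsilon}(B(0,2))}\le C_\epsilon k(x)$. The trapezoid error vanishes on quadratic polynomials, so rescaling proves the last claim. ∎

## B Multiscale Estimates

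For $\lambda\in\Lambda$, put $r_\lambda=\sqrt\delta/a_\lambda$. Given $\lambda=(i,\ell)$ and $\lambda'=(i',\ell')$, we abbreviate their parameters as $h,a,r$ and $h',a',r'$. There are $O(\log^2n)$ levels in $\Lambda^+$, so sums over levels are absorbed by $\lesssim$.

**Lemma B.1 (Counting).** For $\lambda,\lambda'\in\Lambda$ and $\mu\le\lambda$,
$$\sqrt\delta\le a\le\min\{h^2,\delta^{1/3}h^{1/9}\},\qquad h\ge\delta^{1/4}, \tag{B.1}$$
$$K_\mu\le\kappa h_\mu^{-4/3}r^4,\qquad K_\lambda^2K_\mu\le\kappa^3h_\mu^{-4}r^{12}, \tag{B.2}$$
$$2^{i'd_Y+\ell d_Z}\le n^2\min\{\delta^{2/3},\,r^4r'^4h'^{8/3}\}, \tag{B.3}$$
$$h\min\{2^{-s\ell},\sqrt{K_\lambda/n}\}\le a. \tag{B.4}$$

*Proof.* Put $\tilde a=h2^{-s\ell}$. Then (B.1) follows from $\sqrt\delta\le\tilde a\le h^{1+s}\le h^2$.

Write $a=\delta^{\theta/2}$ with $2/3\le\theta\le1$, and define $\theta'$ likewise. The definitions of $b$ and $\bar b$ give
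$$K_\lambda h^\beta=2^{i(d-\beta)+(\ell-i)d_Z}\le\tilde a^{-2b}\le\delta^{-b\theta}\le\kappa r^4 . \tag{B.5}$$
Also $K_\mu\le K_\lambda(h/h_\mu)^{d_Y}$ and $3\beta\le\min\{d_Y,4\}$. This proves (B.2).

For (B.3), put $b_0=d_Z/(2s)\le b$. Then $2^{\ell d_Z}\le\delta^{-b_0\theta}$ and $2^{i'(2s+2)}\le\delta^{-\theta'}$. Since $s\ge1$, we have $d_Y-\beta\le(2s+2)(b-b_0/2)$. Using $\theta\ge\theta'/2$, (B.5) and (2),
$$h'^\beta2^{i'd_Y+\ell d_Z}\le\delta^{-b\theta'-b_0(\theta-\theta'/2)}\le\delta^{-b(\theta+\theta'/2)}\le\kappa^{3/2}r^4r'^2\le n^2\delta r^4r'^2 .$$
Now use either $h'\ge\delta^{1/4}$ or $\delta=r'^2a'^2\le r'^2h'^4$.

For (B.4), we may suppose $\tilde a>\delta^{1/3}h^{1/9}$. Write $\tilde a=\delta^{\vartheta/2}$. Since $\tilde a\le h$, we have $\vartheta\le3/4$. By (B.5), $h^2K_\lambda/n\le h^{2/3}\kappa^\vartheta/n$.

If $\vartheta\le2/3$, then (2) with $\iota=2$ bounds this by $h^{2/3}\delta^{2/3}$. Otherwise, (2) with $\iota=\vartheta/(1-\vartheta)$ bounds it by $h^{2/3}\delta^2\tilde a^{-4}$. Both bounds are at most $h^{2/9}\delta^{2/3}=a^2$. ∎

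We next construct pointwise envelopes for $u$. Write $(y_c,z_c)$ for the center of a cell. For $\lambda\in\Lambda^+$, define two matrices indexed by $\lambda$-cells:
$$\mathsf K_\lambda(c,c')=\frac{\mathbf 1\{|z_c-z_{c'}|_\infty\le2^{-\ell}\}}{(1+|y_c-y_{c'}|/h)^{d_Y}},\qquad \mathsf T_\lambda(c,c')=\mathbf 1\{\Theta(c)\cap c'\ne\emptyset\}.$$

Apply Lemma A.2 to two sections of the pilot. It shows that $\hat T$ and $\hat T^{-1}$ are $(1-\epsilon)$-Hölder in $z$. They are also Lipschitz in the outcome. Since $\ell\ge i$, the image of a cell under $\Theta^{\pm1}$ has outcome diameter $\lesssim h$. Hence both matrices have row and column sums $\lesssim1$, and norm $\lesssim1$ on every $L^r$.

They also have norm $\lesssim1$ for $N_\mu$ when $\mu\le\lambda$. Indeed, $\mathsf K_\lambda$ is a combination of translations with total weight $O(\log n)$, and a translated $\mu$-cell meets at most $2^d$ cells. For $\mathsf T_\lambda$, Cauchy–Schwarz gives $E_\mu(\mathsf T_\lambda F)^2\lesssim\mathsf T_\mu E_\mu F^2$.

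For $\lambda\in\Lambda$ and $\xi\in\Psi_\lambda$, define
$$w_\xi=G\xi,\qquad k_\xi=\mathsf K_\lambda(\cdot,c(\xi))\qquad\text{in the control arm},$$
$$w_\xi=G[(\xi\circ\Theta)\det H],\qquad k_\xi=(\mathsf T_\lambda\mathsf K_\lambda)(\cdot,c(\xi))\qquad\text{in the treatment arm}.$$
The factor $\det H=\hat p/\hat q(\hat T)$ is Lipschitz in the outcome. Both sources have mean zero when $i\geq1$, and we subtract their means when $i=0$. Therefore

$$\text{the bounds of Lemma A.3 hold for }w_\xi\text{ with }k\text{ replaced by }CK_\lambda^{1/2}k_\xi. \tag{B.6}$$

Put
$$F_\lambda=\mathsf K_\lambda\bar f_\lambda+\mathsf T_\lambda\mathsf K_\lambda\bar g_\lambda,\qquad B_\lambda=h_\lambda F_\lambda .$$
Summing (B.6) shows that the level-$\lambda$ part of $u$ obeys the bounds of Lemma A.3 with $k$ replaced by $CF_\lambda$. The function $F_\lambda$ is constant on $\lambda$-cells. It also satisfies $F_\lambda(x,z)\lesssim F_\lambda(x',z)$ whenever $|x-x'|\le h_\lambda$.

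Let $\bar P=P+Q'$. Its cell density $m_\lambda$ satisfies $m_\lambda\le m^P_\lambda+\mathsf T_\lambda m^Q_\lambda$.

**Lemma B.2 (Consequences of regularity).** Suppose $(P,Q)$ is regular.

(a) For $\mu\le\lambda\in\Lambda$,
$$N_\mu(B_\lambda)\lesssim a+hK_\lambda^{1/4}K_\mu^{1/8}n^{-1/2}.$$
In particular,
$$\|B_\lambda\|_2\lesssim a,\qquad\|B_\lambda\|_4\lesssim a+\delta^{1/4}h^{1/2}r^{3/2}\lesssim\delta^{1/4}h^{1/2}.$$

(b) For $\lambda\in\Lambda$, we have $m_\lambda\lesssim1+S$ for a function $S\geq0$ with $\|S\|_4\lesssim\delta^{1/4}h^{-1/2}\le1$.

(c) For $\nu\in\Lambda^+$, we have $m_\nu\lesssim1+S$ for a function $S\geq 0$ with $\|S\|_2\lesssim\sqrt\delta/h_\nu+K_\nu^{1/4}n^{-1/2}$.

*Proof.* The first bound in (a) follows from regularity and the matrix bounds. For the others, use (B.2) together with
$$\kappa^{1/4}n^{-1/2}\le\sqrt\delta,\qquad \kappa^{3/8}n^{-1/2}\le\delta^{1/4},\qquad a=a^{3/4}a^{1/4}\le\delta^{1/4}h^{1/2}.$$

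The indicator of a $\nu$-cell lies in the span of the $\Psi'_{\nu'}$ with $\nu'\le\nu$. Hence
$$m_\nu^P\le\gamma+C\sum_{\nu'\le\nu}\mathsf K_{\nu'}\bar f_{\nu'} .$$
The sum $S_1$ over $\nu'\in\Lambda$ satisfies $\|S_1\|_4\lesssim\delta^{1/4}h_\nu^{-1/2}$, by the computation in (a). The remaining terms have $L^2$ norm $\lesssim\sqrt\delta/h_\nu+K_\nu^{1/4}n^{-1/2}$, by regularity with $\mu=(0,0)$. The same holds for $Q$. Applying $\mathsf T_\nu$ proves (b). Using $S_1\le1+S_1^2$ first proves (c). ∎

## C Proofs of the Main Results

### C.1 Proof of Proposition 3.1

Fix a tested pair and one version of (3), say in the control arm. Call the statistic $\widehat Y$ and its mean $Y$.

For a $\mu$-cell $I$, consider the vector $(\langle f^1,\xi\rangle)_{c(\xi)\subseteq I}$. Let $v_I$ be the squared norm of its mean, and let $\varsigma_I$ be the Frobenius norm of its covariance. Then $Y=K_\mu\sum_Iv_I^2$.

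The two brackets in (3) are independent. Each has mean $v_I$ and variance at most $\varsigma_I^2+2\varsigma_Iv_I$. Their product therefore has variance at most $C(\varsigma_I^4+\varsigma_Iv_I^3)$. Under Poisson sampling, each summand is independent of all but a bounded number of the others. With $\Omega^2=K_\mu^2\sum_I\varsigma_I^4$, Hölder's inequality gives
$${\rm Var}(\widehat Y)\le C(\Omega^2+\Omega^{1/2}Y^{3/2}).$$

The covariance entries are $\tilde n^{-1}\int\xi\xi'\,{\rm d}P$, and each row has boundedly many nonzero entries. Thus $\varsigma_I^2\le C\tilde n^{-2}\sum_cm^P_\lambda(c)^2$, where $c$ ranges over the $\lambda$-cells in a bounded number of $\mu$-cells near $I$. It follows that
$$\Omega\le C(\log n)^2\,\tau_{\lambda\mu}N_\mu(m_\lambda^P)^2.$$

There are $O(\log^4n)$ statistics. By the Chebyshev and Young inequalities, with probability $1-O(\log^{-2}n)$ all of them satisfy
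$$|\widehat Y-Y|\le Y/2+(\log n)^C\tau_{\lambda\mu}N_\mu(m^P_\lambda)^2, \tag{C.1}$$
with $Q$ in place of $P$ in the treatment arm.

By (2) and Lemma B.1, $\tau_{\lambda\mu}\le\sqrt\delta$ for every tested pair. In the mass version, $Y=N_\mu(m_\lambda^P)^4\ge1$. So (C.1) and acceptance imply $Y\le4\omega$. Substitute this into (C.1) for the coefficient version. Since $(\log n)^C\sqrt\omega=o(\omega)$, its mean is also at most four times its threshold. Hence acceptance and (C.1) together imply regularity. ∎

### C.2 Proof of Proposition 3.2

**Step 1 (A pointwise inequality).** Fix $z$. Put $t=x'-x$, $H=H(x)$ and $H'=H(x')$. For a function $v$, define
$$\Delta_v=D(x,x')-v(x')+v(x)+\tfrac14|\nabla v(x)|^2_{H^{-1}}+\tfrac14|\nabla v(x')|^2_{H'^{-1}} .$$
Then $\int\Delta_v\,{\rm d}\pi=\Gamma-\mathcal J(v)$. Lemma A.1 gives $D=\frac14t^\top(H+H')t+O_\epsilon(|t|^{3-\epsilon})$. Completing squares yields
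$$\Delta_v=\tfrac14|t-H^{-1}\nabla v(x)|_H^2+\tfrac14|t-H'^{-1}\nabla v(x')|_{H'}^2-\mathcal E_v+O_\epsilon(|t|^{3-\epsilon}). \tag{C.2}$$

Define
$$R_{\lambda\lambda'}=F_{\lambda'}\min\{B_\lambda^3/h_{\lambda'},\,h_{\lambda'}B_\lambda\},\qquad \mathcal R=\delta+\sum_{\lambda\in\Lambda}B_\lambda^3+\sum_{\lambda,\lambda'\in\Lambda}R_{\lambda\lambda'} .$$
We claim that, for all $x,x'$,
$$\Delta_u\ge c|t|^3-n^{o(1)}\big(\mathcal R(x)+\mathcal R(x')\big). \tag{C.3}$$

Let $\bar B$ be the largest of the numbers $B_\lambda(x),B_\lambda(x')$. Suppose it equals $B_\lambda(x)$; the other case is the same. The envelope bounds give $|u(x')-u(x)|\lesssim|t|\bar B$, while $D\ge c|t|^2$. Hence (C.3) holds unless $|t|\lesssim\bar B$.

In that case $|t|^3\lesssim\mathcal R(x)$, so it suffices to bound $-\Delta_u$ from above. There are three cases.

- If $|t|\le\delta$, then $-\Delta_u\lesssim\delta\bar B\le\delta+\bar B^3$.
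- If $|t|>h_\lambda$, then $h_\lambda\lesssim\bar B$. Hence $-\Delta_u\lesssim\bar B^2\lesssim\bar B^2\min\{\bar B/h_\lambda,1\}^2=R_{\lambda\lambda}(x)$.
- If $\delta<|t|\le h_\lambda$, then $|t|\lesssim B_\lambda$ at both $x$ and $x'$. The factors $C_\epsilon|t|^{-\epsilon}$ are $n^{o(1)}$ when $\epsilon\to0$ slowly. By (C.2) and Lemma A.3,
$$-\Delta_u\lesssim|t|^3+\bar B|t|^2+\sum_{\lambda'}\big(F_{\lambda'}(x)+F_{\lambda'}(x')\big)\min\{|t|^3/h_{\lambda'},h_{\lambda'}|t|\}.$$

Each bound is $\lesssim\mathcal R(x)+\mathcal R(x')$, which proves (C.3). After integrating against $\pi$, it remains to prove $\int\mathcal R\,{\rm d}\bar P\lesssim\delta$.

**Step 2 (Cubic terms).** By Lemma B.2(a) and $ar=\sqrt\delta$,
$$a\|B_\lambda\|_4^2\lesssim a^3+\delta h\le2\delta . \tag{C.4}$$
Lemma B.2(b) then gives
$$\int B_\lambda^3\,{\rm d}\bar P\lesssim\|B_\lambda\|_2\|B_\lambda\|_4^2+\|B_\lambda\|_4^3\,\delta^{1/4}h^{-1/2}\lesssim\delta. \tag{C.5}$$

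**Step 3 (Mixed terms under Lebesgue measure).** Note that
$$R_{\lambda\lambda'}=B_{\lambda'}B_\lambda\min\{B_\lambda/h',1\}^2.$$
If $h\le h'$, comparing $B_\lambda$ with $B_{\lambda'}$ gives $R_{\lambda\lambda'}\le R_{\lambda\lambda}+R_{\lambda'\lambda'}$. We may therefore assume $h'\le h$.

Put $\mu=\lambda\wedge\lambda'$, $B=B_\lambda$ and $F'=F_{\lambda'}$. On a $\mu$-cell, either $B$ is constant, or $B$ depends only on $z$ and $F'$ only on $x$. Thus $E_\mu(F'^2B^2)=E_\mu F'^2\,E_\mu B^2$, and
$$\|F'B\|_2\le N_\mu(F')N_\mu(B)\lesssim(a'+\chi')(a+\chi)/h', \tag{C.6}$$
where
$$\chi=hK_\lambda^{1/4}K_\mu^{1/8}n^{-1/2},\qquad \chi'=h'K_{\lambda'}^{1/4}K_\mu^{1/8}n^{-1/2}.$$
Here $h_\mu=h$, and $\mu$ lies below both levels. So (B.2) and (2) give
$$\chi\le\delta^{1/4}h^{1/2}r\,r'^{1/2},\qquad \chi'\le\delta^{1/4}h'h^{-1/2},\qquad \chi'\le\delta^{1/4}h'^{2/3}h^{-1/6}r^{1/2}. \tag{C.7}$$

Since $R_{\lambda\lambda'}\le F'B\min\{B,B^2/h'\}$, Cauchy–Schwarz and (C.6) yield
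$$\int R_{\lambda\lambda'}\,{\rm d}x\,{\rm d}z\lesssim\underbrace{\frac{(a'+\chi')\chi}{h'}\,a}_{\text{(Term A)}}+\underbrace{\frac{a'}{h'^2}\,a\|B\|_4^2}_{\text{(Term B)}}+\underbrace{\frac{\chi'}{h'^2}\,a\|B\|_4^2}_{\text{(Term C)}} .$$

For Term A, the first two bounds in (C.7) and $a'\le h'^2$ give
$$(a'+\chi')\chi/h'\le2\sqrt\delta\,r. \tag{C.8}$$
Hence Term A is at most $2\delta$. Term B is $\lesssim\delta$ by (C.4).

Term C is $\lesssim\chi'(a^3+\delta h)/h'^2$, again by (C.4). The last two bounds in (C.7), together with (B.1), give
$$\frac{\chi'h}{h'^2}\le\frac{\delta^{1/4}}{h'}\le1,\qquad \frac{\chi'a^3}{h'^2}\le\delta^{1/2}h'^{-4/3}h^{-1/6}a^{5/2}\le\delta^{1/2-1/3+5/6}=\delta .$$
Thus $\int R_{\lambda\lambda'}\,{\rm d}x\,{\rm d}z\lesssim\delta$.

**Step 4 (Mixed terms under $\bar P$).** The function $R_{\lambda\lambda'}$ is constant on cells of level $\nu=\lambda\vee\lambda'\in\Lambda^+$, and it is at most $h'F'B$. Put $\zeta=K_\nu^{1/4}n^{-1/2}$. By Step 3 and Lemma B.2(c),
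$$\int R_{\lambda\lambda'}\,{\rm d}\bar P\lesssim\delta+\|F'B\|_2\,(\sqrt\delta+h'\zeta).$$

We have $aa'/h'\le a\sqrt{a'}\le\sqrt\delta$ and $a\chi'/h'\le\delta^{1/4}a^{3/4}\le\sqrt\delta$. With (C.6) and (C.8), this gives $\|F'B\|_2\lesssim\sqrt\delta$. If $\ell\le\ell'$, then $\nu=\lambda'$ and $h'\zeta\le\sqrt\delta$, so we are done.

Otherwise $\nu=(i',\ell)$, and (B.3) gives $\zeta\le rr'h'^{2/3}$. By (C.6), it suffices to show $(a+\chi)(a'+\chi')\zeta\le4\delta$. Use $K_\mu K_\nu=K_\lambda K_{\lambda'}$, (B.2), and $\kappa n^{-3/2}\le\delta$ to get
$$\chi\chi'\zeta=hh'(K_\lambda K_{\lambda'})^{1/2}n^{-3/2}\le\delta,$$
$$\chi^2\zeta=h^2K_\lambda^{3/4}K_{\lambda'}^{1/4}n^{-3/2}\le\delta h'^{-1/3}r',\qquad \chi'^2\zeta\le\delta h'h^{-1/3}r\le\delta r .$$
The remaining three products therefore satisfy
$$aa'\zeta\le\delta,\qquad (a'\chi\zeta)^2\le\delta a'^2r'^2=\delta^2,\qquad (a\chi'\zeta)^2\le\delta a^2r^2=\delta^2 .$$
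This completes the proof. ∎

### C.3 Proof of Proposition 3.3

Unbiasedness follows from independence of the subsamples.

The difference $\hat u^j-u$ is a sum, over arms and levels, of centered terms $\sum_{\xi\in\Psi_\lambda}\varepsilon_\xi w_\xi$. Fix one such term and write $K=K_\lambda$. Let $m_\xi$ be the integral of $\xi^2$ under the law of its arm. Bounded overlap of the supports and regularity give
$${\rm Var}\Big(\sum_\xi c_\xi\varepsilon_\xi\Big)\lesssim\frac1n\sum_\xi c_\xi^2m_\xi,\qquad \sum_\xi m_\xi^4+\sum_cm_\lambda(c)^4\lesssim K. \tag{C.9}$$
In particular, $m_\xi\lesssim K^{1/4}$ and $m_\lambda\lesssim K^{1/4}$. From (B.2) and (2) we also have $h^2K\le\kappa$ and $\kappa^{1/4}/n\le\delta^{4/3}$. We bound three contributions to the variance.

**The third subsample.** The expected variance of $\widehat{\mathcal J}$ given $\hat u^1,\hat u^2$ is $\lesssim n^{-1}\int(W+W^2)\,{\rm d}\bar P$, where $W=\mathbb E(|\hat u^1|^2+|\nabla\hat u^1|^2)$. By (B.6) and (C.9),
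$$W\lesssim\sum_\lambda B_\lambda^2+\frac\kappa n\sum_{\text{arms},\,\lambda}\ \sum_{\xi\in\Psi_\lambda}m_\xi k_\xi .$$
Each innermost sum is constant on $\lambda$-cells and has $L^4$ norm $\lesssim1$. Its first two moments under $\bar P$ are therefore $\lesssim1$.

By (C.5), $\int B_\lambda^2\,{\rm d}\bar P\lesssim\delta^{2/3}$. Also $\int B_\lambda^4\,{\rm d}\bar P\lesssim K^{1/4}h^2\delta\le\kappa^{1/4}\delta$. So this contribution is
$$\lesssim n^{-1}\big(\delta^{2/3}+\kappa^{1/4}\delta+\kappa/n+\kappa^2/n^2\big)\lesssim\delta^2 .$$

The conditional mean of $\widehat{\mathcal J}-\mathcal J(u)$ is a sum of terms that are bilinear or linear in the $\varepsilon_\xi$.

**Bilinear terms.** Each is an inner product of two independent centered gradient fields in $L^2(\bar P)$, weighted by $H^{-1}$. Its variance is at most the product of the Hilbert–Schmidt norms of their covariance operators.

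Let $\mathsf k$ be the matrix $(k_\xi(c))_{c,\xi}$, which has operator norm $\lesssim1$. Put $\mathsf M={\rm diag}(m_\xi)$ and $\mathsf M'={\rm diag}(m_\lambda(c))$. By (B.6), the Gram matrix of the $\nabla w_\xi$ is entrywise $\lesssim h^2\mathsf k^\top\mathsf M'\mathsf k$ in absolute value. Hence each Hilbert–Schmidt norm is
$$\lesssim\frac{h^2}n\big\|\mathsf M^{1/2}\mathsf k^\top\mathsf M'\mathsf k\,\mathsf M^{1/2}\big\|_{\rm HS}\lesssim\frac{h^2K^{1/2}}n\le\delta .$$
The second step uses (C.9) and Hölder's inequality for Schatten norms with exponents $(8,\infty,4,\infty,8)$. These terms contribute $\lesssim\delta^2$.

**Linear terms.** These have the form $\sum_\xi c_\xi\varepsilon_\xi$, where $c_\xi$ is a constant multiple of
$$\int\big(w_\xi(x')-w_\xi(x)\big)\,{\rm d}\pi\qquad\text{or}\qquad\int\nabla w_\xi\cdot H^{-1}\nabla u\,{\rm d}\bar P.$$
Put $\Xi=|x'-x|+|\nabla u(x)|+|\nabla u(x')|$, and define step functions
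$$\Upsilon_j(c)=K\int\big(\mathbf 1_c(x,z)+\mathbf 1_c(x',z)\big)\,\Xi^j\,{\rm d}\pi .$$
By (B.6), $|c_\xi|\lesssim hK^{-1/2}(\mathsf k^\top\Upsilon_1)_\xi$. Hence $\sum_\xi c_\xi^2\lesssim h^2\|\Upsilon_1\|_2^2$.

Hölder's inequality gives $\Upsilon_1\le m_\lambda^{2/3}\Upsilon_3^{1/3}$. With (C.5), this yields
$$\|\Upsilon_1\|_2^2\le\|m_\lambda\|_4^{4/3}\|\Upsilon_3\|_1^{2/3}\lesssim(X+\delta)^{2/3}.$$
By (C.9), the variance is $\lesssim n^{-1}K^{1/4}h^2(X+\delta)^{2/3}\le\delta^{4/3}(X+\delta)^{2/3}$. ∎

### C.4 Proof of Proposition 3.4

**Step 1 (Pilot and test).** Vanishing moments give $\|\bar f_\lambda\|_\infty\le C2^{-s\ell}$ at every level. The true pair is a candidate in Definition 3.1(i). So Bernstein's inequality gives, with probability $1-O(1/n)$,
$$\|\bar f_\lambda\|_\infty\le C\log^2n\,\sqrt{K_\lambda/n}\qquad\text{whenever }K_\lambda\le n.$$
This bound is trivial for $K_\lambda>n$. The same statements hold for $g$. By (B.4),
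$$\|\bar f_\lambda\|_\infty+\|\bar g_\lambda\|_\infty\le C(\log n)^2\,a_\lambda/h_\lambda\qquad(\lambda\in\Lambda^+).$$
All cell densities of $P$ and $Q$ are at most $\gamma$. Hence the pair is regular, and the test accepts on the event (C.1).

**Step 2 (Weak norms).** Let $f_\lambda$ be the projection of $f$ on the span of $\Psi_\lambda$. The local Poincaré inequality gives $\|f_\lambda(\cdot,z)\|_*\le Ch_\lambda\|\bar f_\lambda\|_\infty$. Also $\sum_{\lambda\notin\Lambda}2^{-i-s\ell}\lesssim\sqrt\delta$. Therefore, for almost every $z$,
$$\|f(\cdot,z)\|_*\lesssim\delta^{1/3},\qquad\Big\|f(\cdot,z)-\sum_{\lambda\in\Lambda}f_\lambda(\cdot,z)\Big\|_*\lesssim\sqrt\delta, \tag{C.10}$$
and likewise for $g$. The first bound holds for every $z$ by continuity.

**Step 3 (Bias).** Apply Lemma A.2 with $\eta=n^{o(1)}\delta^{1/3}$. The optimal coupling is $x'=x+t(x)$, and $|t|\lesssim\delta^{1/3}$. Hence $X\lesssim\delta$.

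In (C.2) with $v=e$, both squared terms are $\lesssim\delta$. This uses $|\nabla^2e|\lesssim\delta^{1/6}$ for the second term. Lemma A.1 gives $|\mathcal E_e|\le C_\epsilon|t|^{3-\epsilon}$. Thus $|\Gamma-\mathcal J(e)|\lesssim\delta$.

Put $v=u-e$. We have $q'-p=(g\circ\Theta)\det H-f$, and this change of variables is bounded for $\|\cdot\|_*$. The definition of $u$, (C.10) and (A.1) therefore give
$$\int A\nabla v\cdot\nabla v\lesssim\sqrt\delta\,\|\nabla v\|_2.$$
So $\|\nabla v\|_2\lesssim\sqrt\delta$. With $\bar p=(p+q')/2$,
$$\mathcal J(u)-\mathcal J(e)=\int v(q'-p)-\int\bar p\,H^{-1}\nabla e\cdot\nabla v-\frac12\int\bar p\,|\nabla v|^2_{H^{-1}} .$$
By (A.1) and $|\bar p-\hat p|\,|\nabla e|\lesssim\sqrt\delta$, this is $\lesssim\delta$ in absolute value. ∎

### C.5 Proofs of Theorems 3.1 and 3.3

**Coverage.** Let $(P,Q)$ be arbitrary, and condition on the pilot. If the pair is regular, Proposition 3.3 and the Chebyshev and Young inequalities give
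$$|\widehat{\mathcal J}-\mathcal J(u)|\le cX+n^{o(1)}\delta \tag{C.11}$$
with probability at least $1-\log^{-2}n$. Here $c$ is the constant of Proposition 3.2. That proposition then gives $\widehat{\mathcal J}\le\Gamma+n^{o(1)}\delta$.

If the pair is not regular, Proposition 3.1 applies. Since $\Gamma\ge0$, in either case
$$\Pr\big(2\widehat{\mathcal J}\mathbf 1\{\text{accept}\}>2\Gamma+n^\epsilon\delta\big)\le C/\log^2n \tag{C.12}$$
for large $n$, uniformly in $(P,Q)$ and the pilot.

Pairing the observations of the two main blocks shows that $\widehat V_1$ is a mean of $n_1$ i.i.d. variables bounded by $C$. Let $\sigma_n^2$ be their variance. Consider the event
$$\widehat V_1-V_1>\frac{z_{1-\alpha}\hat\sigma}{\sqrt{n_1}}+\frac1{\sqrt n\log n}.$$

If $\sigma_n\le\log^{-2}n$, Chebyshev's inequality bounds its probability by $C/\log^2n$. Otherwise the Berry–Esseen error is $O(n^{-1/2}\log^2n)$. Moreover, $|\hat\sigma^2-\sigma_n^2|\le n^{-1/4}$ except with probability $O(n^{-1/2})$, and the standardized threshold is then at least $z_{1-\alpha}+c/\log n$.

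In both cases the event has probability at most $\alpha-c_\alpha/\log n$ for large $n$. Together with (1) and (C.12), this proves coverage for $n\ge n_0$. For $n<n_0$, coverage holds because $V_{\rm c}\ge0$.

**Rate.** On $\mathcal M$, Proposition 3.4 and (C.11) give
$$|(\widehat V_{\rm c}-V_{\rm c})-(\widehat V_1-V_1)|\lesssim\delta$$
with probability tending to one uniformly. Also $\widehat V_1-V_1=O_p(n^{-1/2})$ and $\hat\sigma\le C$. Since $\min\{\rho,1/2\}=\rho_*$, Theorem 3.1 follows.

**Normality.** If $s>s_*$, then $\rho>1/2$, so the last remainder is $o_p(n^{-1/2})$. Lemma A.2, (C.10) and the normalization give $\|\hat\phi-\phi\|_\infty+\|\hat\psi-\psi\|_\infty\to0$ in probability.

By sample splitting, replacing $(\hat\phi,\hat\psi)$ by $(\phi,\psi)$ changes $\widehat V_1-V_1$ by $o_p(n^{-1/2})$. It changes $\hat\sigma^2$ by $o_p(1)$. Since $n_1/n\to1$, the central limit theorem and the law of large numbers prove Theorem 3.3. ∎

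### C.6 Proof of Theorem 3.2

**Step 1 (Perturbations).** Fix a nonzero $w\in C_c^\infty((0,1)^d)$ with $|\partial_1^2w|\le1$, where $\partial_1$ acts on $y_1$. Partition $[0,1]^d$ into $K$ equal boxes. Their sides are $h/M$ in $y_1$, $h$ in the other outcome coordinates, and $h_Z$ in the covariates. Here $M$ is a large fixed integer, and either $h=1$ or $h=h_Z$.

Let $w_c$ be $w$ rescaled to the box $c$. For $|\theta_c|\le1/2$, put
$$v=(h/M)^2\sum_c\theta_cw_c,\qquad p=1+\partial_1^2v,\qquad q=1-\partial_1^2v .$$
These densities are smooth, take values in $[1/2,3/2]$, and have uniform covariate marginals.

Monotone transport along lines in the direction $y_1$ gives
$$V_{\rm c}\le(h/M)^2K^{-1}\sum_c\Phi(\theta_c), \tag{C.13}$$
where $\Phi(\theta)$ is the cost of this transport on the unit box.

Put $\Omega=\partial_1w$. On each line of the unit box, the two distribution functions are $y_1\pm\theta\Omega$. By Taylor expansion, their inverses differ by $2\theta\Omega+\frac13\theta^3\partial_1^2(\Omega^3)+O(\theta^5)$. Squaring and integrating by parts gives
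$$\Phi(\theta)=4\theta^2\int\Omega^2-4\theta^4\int\Omega^2(\partial_1\Omega)^2+O(\theta^6).$$
The quartic coefficient is strictly negative. We can therefore fix $\vartheta\in(0,1/2]$ and $\eta>0$ with
$$\Phi(\pm\vartheta)=4\vartheta^2(1-4\eta)\int\Omega^2.$$

**Step 2 (Two priors).** Let $\varepsilon=c_0h_Z^s$, with $h_Z\to0$. The $\theta_c$ are independent under both priors.

- Under $\Pi_1$, each $\theta_c$ equals $\pm\vartheta\varepsilon$ with equal probability.
- Under $\Pi_0$, each $\theta_c$ equals $\pm\vartheta$ with probability $\varepsilon^2/2$ each, and is zero otherwise.

For $c_0$ small enough, depending on $M$, the prior $\Pi_1$ is supported in $\mathcal M$. Put $W^2=(h/M)^2\vartheta^2\varepsilon^2\int\Omega^2$. If $K\varepsilon^2\to\infty$, then (C.13) gives $V_{\rm c}\le4(1-3\eta)W^2$ with $\Pi_0$-probability tending to one.

Under $\Pi_1$ we have $\|\partial_1v\|_2^2=W^2$. Taylor expansion along an optimal coupling gives
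$$2W^2=\int v(q-p)\le\|\nabla v\|_{L^2(P)}\sqrt{V_{\rm c}}+C\varepsilon V_{\rm c}.$$
Here $\|\nabla v\|^2_{L^2(P)}\le(1+\varepsilon)(1+C/M^2)W^2$, and $V_{\rm c}\le CW^2$ by (C.13). Hence $V_{\rm c}\ge4(1-\eta)W^2$ for large $M$ and small $\varepsilon$.

**Step 3 (Indistinguishability).** First suppose that we observe Poisson processes with intensities $2np$ and $2nq$. Let $L_\theta$ be the likelihood ratio in one box relative to $\theta=0$. Under $\theta=0$,
$$\mathbb E\,L_\theta L_{\theta'}=\exp(\tau\theta\theta')\qquad\text{for some }\tau\le4n/K.$$

The priors have equal moments up to order three. Their higher moments differ by at most $\varepsilon^2$. Expanding the exponential shows that the two mixture likelihood ratios have squared $L^2$ distance at most $\varepsilon^4\tau^4e^\tau$.

The $\Pi_0$ mixture ratio is at least $1-\varepsilon^2\ge1/2$. If $K\ge n$, independence across boxes therefore bounds the $\chi^2$ divergence of the full mixtures by
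$$\exp(Cn^4\varepsilon^4/K^3)-1.$$
Each process contains at least $n$ points with probability tending to one. So the resulting total variation bound holds for samples of size $n$, up to $o(1)$.

Choose $h_Z$ so that $n^4\varepsilon^4/K^3$ tends to a small positive constant. The two choices of $h$ give
$$W^2\asymp n^{-8s/(4s+3d_Z)}\quad(h=1),\qquad W^2\asymp n^{-8(s+1)/(4s+3d)}\quad(h=h_Z).$$
We need each construction only when its exponent is below $1/2$. Then $n\varepsilon^4\to\infty$, so $K\ge n$ and $K\varepsilon^2\to\infty$, as required.

Coverage implies that $L_n\le4(1-3\eta)W^2$ with probability at least $1-\alpha-o(1)$ under the $\Pi_0$ mixture. For a small enough constant, this event has probability at least $1-\alpha-\epsilon$ under the $\Pi_1$ mixture. On it, the excess is at least $8\eta W^2$.

**Step 4 (The parametric term).** Take a single box, and let $w\in C_c^\infty((0,1))$ depend on $y_1$ only. Then $V_{\rm c}=\Phi(\theta)$. Fix a small $\theta>0$ such that the pair lies in $\mathcal M$ and $\Phi'(\theta)>0$.

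The samples under $\theta$ and $\theta-c/\sqrt n$ have total variation distance $O(c)$. Their values of $V_{\rm c}$ differ by order $c/\sqrt n$. The same coverage argument gives an excess of order $n^{-1/2}$. ∎

### C.7 Proof of Proposition 3.5

Use $\widehat V_1+2\widehat{\mathcal J}$ without the test, and replace the tuning by
$$b=\max\Big\{1,\frac{d_Z}{2s},\frac{d-2}{2s+2}\Big\},\qquad\delta=n^{-3/(2b+2)},\qquad\kappa=\delta^{-b}.$$
Then $\kappa^2=n^3\delta^2$. As in (B.5), $h^2K_\lambda\le(h2^{-s\ell})^{-2b}\le\kappa$ on $\Lambda$. If $h2^{-s\ell}\ge\delta^{1/3}$, this gives $h^2K_\lambda/n\le\kappa^{2/3}/n=\delta^{2/3}$.

The pilot therefore satisfies $h_\lambda(\|\bar f_\lambda\|_\infty+\|\bar g_\lambda\|_\infty)\lesssim\delta^{1/3}$ with high probability. Steps 2 and 3 of Section C.4 use only this bound and the definition of $\Lambda$. They again give $|\Gamma-\mathcal J(u)|\lesssim\delta$.

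In Section C.3, all $m_\xi$ and $m_\lambda$ are now bounded, and $B_\lambda+|t|\lesssim\delta^{1/3}$ uniformly. The three contributions give
$${\rm Var}(\widehat{\mathcal J})\lesssim n^{-1}\big(\delta^{2/3}+\kappa/n+\kappa^2/n^2\big).$$
If $b\ge2$, this is $\lesssim\delta^2$, and $\delta=n^{-\rho'}$. If $b<2$, then $\kappa/n$ and $\sqrt n\,\delta$ vanish polynomially, so the error is $O_p(n^{-1/2})$. The condition $b<2$ is $s>\max\{d_Z/4,d/4-3/2\}$.

Finally, $3/(2s+k)>8/(4s+3k)$ whenever $k>4s$. If $s<s_*$, this applies to $k=d$. It also applies to $k=d_Z$, unless $3s/(2s+d_Z)\ge1/2$. Hence $\rho'>\rho_*$. ∎

### C.8 Proof of Corollary 3.1

Enumerate the rational triples $(s_j,\gamma_j,\epsilon_j)$ with $s_j\ge1$, $\gamma_j>1$ and $\epsilon_j>0$. Let $L_n^{(j)}$ be the bound of Theorem 3.1 for the $j$th triple at level $\alpha2^{-j}/3$. Put $\underline L_n=\max_{j\le n}L_n^{(j)}$. By a union bound, $\underline L_n$ exceeds $V_{\rm c}$ with probability at most $\alpha/3$.

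The class $\mathcal M(s,\gamma)$ is contained in classes $\mathcal M(s_j,\gamma_j)$ with $s_j\le s$ arbitrarily close to $s$ and $\epsilon_j$ arbitrarily small. Continuity of $\rho_*$ in $s$ gives the stated rate. If $s>s_*$, choose $s_j>s_*$ and $\epsilon_j$ small. Section C.5 then gives an excess of $O_p(n^{-1/2})$, uniformly over the class.

For the upper end, let $Q^\flat$ be the law of $(\mathbf 1-Y(1),Z)$. The parallelogram identity gives
$$\widetilde V_{\rm c}=2\,\mathbb E|Y(0)-\tfrac12\mathbf 1|^2+2\,\mathbb E|Y(1)-\tfrac12\mathbf 1|^2-V_{\rm c}(P,Q^\flat).$$
Reflection preserves $\mathcal M$. Bound the sum of the two moments from above by Hoeffding's inequality at level $\alpha/3$. Bound the last term from below by applying $\underline L_n$ to the reflected data. The difference of these two bounds is the required $\overline L_n$. ∎
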